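# Location-Plus-Error Quantile Estimates Under a Dependent Dirichlet Process Prior Can Be Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dependent Dirichlet Process (DDP) method of Bhattacharya and Ghosal, which estimates a multivariate conditional quantile by adding an error quantile to a latent location. We assume that the data follow one smooth regression curve, with i.i.d. errors from a normal mixture whose mixing measure has compact support. The stick-breaking series is untruncated or has at least $n^{1/3}\log^2n$ terms. Under the gamma prior on the precision parameter, we show that the estimates at the design points are inconsistent whenever some error component has a larger variance than the prior for the location. The posterior of the error distribution is then inconsistent as well. Without the variance condition, both errors are at least of order $(\log\log n)^{-2}$. With a fixed precision parameter, they are at least of order $(\log n)^{-2}$. The cause is that the posterior splits the single curve into polynomially many curves, which absorb part of the noise. Analogous results hold for all half-integer Matérn kernels. The main tool is a small ball bound without logarithmic loss for Dirichlet means in a Hilbert space.

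## 1 Introduction

Quantile regression describes how different parts of the distribution of a response depend on a predictor (Koenker and Bassett, 1978). For $Y\in\mathbb R^k$ and $u$ in the open unit ball, the geometric quantile of Chaudhuri (1996) is
$$Q_Y(u)=\arg\min_{b\in\mathbb R^k}\big[\mathrm E\{\|Y-b\|-\|Y\|\}-\langle u,b\rangle\big].\tag{1.1}$$

Bhattacharya and Ghosal (2020), hereafter BG, estimate conditional geometric quantiles in the model $Y=\xi(X)+\varepsilon$. The location $\xi$ is drawn from a DDP (MacEachern, 1999), and the error density is a Dirichlet process mixture of normals. Their consistency theorem concerns the quantiles of the resulting mixture, after averaging the mixture over a shrinking covariate window. Their computations use a different quantity,
$$\xi(x)+Q_\varepsilon(u).\tag{1.2}$$
We ask whether consistency extends to (1.2). The most favorable setting is a single smooth curve with i.i.d. errors, since the true quantiles then have exactly this form. We show that even there the estimates cannot converge at a polynomial rate, and need not converge at all, if the stick-breaking series is sufficiently long.

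Existing support and consistency results for DDP mixtures concern the distribution of the observations (Barrientos et al., 2012; Pati et al., 2013; Iturriaga et al., 2022). They do not say how the variability is divided between $\xi$ and $\varepsilon$. This division is not identified, because a normal convolution factor can be moved from one to the other. That alone does not settle the question, since a posterior may select the most parsimonious representation (Rousseau and Mengersen, 2011).

Ordinary Dirichlet process mixtures can be inconsistent for the number of clusters (Miller and Harrison, 2013), while still recovering the mixing measure (Nguyen, 2013). With locations in a compact set, they also recover an unknown common scale (Bariletto et al., 2026). In some models a prior on the precision parameter even restores consistency for the number of clusters (Ascolani et al., 2023). We find that with Gaussian process atoms the extra components carry most of the mass. Diaconis and Freedman (1986) and Linero (2026) give inconsistency examples for Dirichlet processes without a kernel, the latter caused by a prior on the precision. In our setting, unlike theirs, the true density is in the Kullback–Leibler support of the prior.

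The following heuristic explains the phenomenon for the exponential covariance kernel of BG. Fitting the data with one curve costs about $n^{1/2}$ in log marginal likelihood. An average of $K$ curves has smaller prior variance and costs only about $(n/K)^{1/2}$, plus a price per curve. If that price is bounded, the posterior uses about $n^{1/3}$ curves. Keeping each within distance $t$ of the truth costs a further $t^{-2}$ per curve, so the curves stay spread out. To prove this, we must bound the marginal likelihood without losing any unbounded factor in the exponent.

Section 2 describes the model and assumptions. Section 3 states the theorems and auxiliary results, and Section 4 contains the proofs.

## 2 Overview of the Model

Let $\phi_v$ be the density of $\mathrm N_k(0,vI_k)$, and write $F_\nu$ for the distribution function of a law or density $\nu$. Let $G_0$ be the law of the path $\xi(x)=\alpha+\beta(x)$, $x\in[0,1]$. Here $\alpha\sim\mathrm N_k(c_0,\Sigma_0)$, and $\beta$ is an independent Gaussian process with mean $c_1x$. The coordinates of $\beta$ are independent and have a Matérn covariance with variance $\gamma$ and smoothness $s-1/2$, for an integer $s\ge1$. The kernel $\gamma e^{-\lambda|x-x'|}$ of BG is the case $s=1$. Put
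$$m_0(x)=c_0+c_1x,\qquad\sigma_0^2=\gamma+\lambda_{\max}(\Sigma_0).$$
The reproducing kernel Hilbert space $\mathbb H$ of $G_0$ is the Sobolev space $H^s([0,1];\mathbb R^k)$, with an equivalent norm (van der Vaart and van Zanten, 2011).

The prior generates independently
$$G=\sum_{l\le N}W_l\delta_{\xi_l},\qquad g=\sum_{j\le J}p_j\,\phi_{\sigma_j^2}(\cdot-\eta_j).$$
The $\xi_l$ are i.i.d. from $G_0$. The weights are $W_l=V_l\prod_{r<l}(1-V_r)$ with independent $V_l\sim\mathrm{Be}(1,M_1)$, except that $V_N=1$ if $N<\infty$. The $p_j$ are built in the same way, with a fixed or gamma distributed precision $M_2$. The $\eta_j$ are normal and the $\sigma_j^2$ are inverse gamma. Given $(G,g)$, the labels $L_i\sim(W_l)$, errors $\varepsilon_i\sim g$ and covariates $X_i\sim q$ are independent, and
$$Y_i=\xi_{L_i}(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

We write $\mathbb P$ and $\mathbb E$ for this joint law of parameters, latent variables and data. We write $\Pi_n$ and $\mathrm E_n$ for probability and expectation given the data. The estimator in Section 4 of BG is
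$$\hat\xi_i+\mathrm E_nQ_\varepsilon(u),\qquad\hat\xi_i=\mathrm E_n\,\xi_{L_i}(X_i).\tag{2.1}$$

**Assumption 1.** Under the true law $P^\star$, the observations are i.i.d. with $Y_i=m^\star(X_i)+\varepsilon_i^\star$ and $m^\star\in\mathbb H$. The density $q$ of $X_i$ is bounded away from $0$ and $\infty$ on $[0,1]$. The error is independent of $X_i$ and has density
$$g^\star=\int\phi_{\sigma^2}(\cdot-\eta)\,\mathrm dQ^\star(\eta,\sigma),$$
where $Q^\star$ has compact support in $\mathbb R^k\times(0,\infty)$.

**Assumption 2.** Either $N=\infty$ or $N\ge n^{1/(2s+1)}\log^2n$. The level $J\le\infty$ is arbitrary. All other hyperparameters are fixed.

The true conditional quantile is thus $Q^\star_{Y|x}(u)=m^\star(x)+Q_{\varepsilon^\star}(u)$. Let $\underline\sigma$ and $\bar\sigma$ be the smallest and largest values of $\sigma$ on the support of $Q^\star$. We distinguish three cases.

| Case | Precision $M_1$ | Further condition | $\ell_n$ |
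|---|---|---|---|
| A | fixed | none | $\log n$ |
| B | gamma prior, as in BG | none | $\log\log n$ |
| C | gamma prior, as in BG | $\bar\sigma>\sigma_0$ | $1$ |

Put $r_n=\ell_n^{-2s(2s-1)}$, so that $r_n=\ell_n^{-2}$ for the kernel of BG. Write $\|W\|^2=\sum_lW_l^2$. Its reciprocal is the effective number of curves. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3 Posterior Inconsistency

Our first theorem applies to every distribution satisfying Assumption 1.

**Theorem 1.** *Under Assumptions 1 and 2, in each of Cases A, B and C there is $c>0$ such that the following hold.*

*(i) With $P^\star$-probability tending to one,*
$$\inf_{b\in\mathbb R^k}\frac1n\sum_{i=1}^n\|\hat\xi_i+b-m^\star(X_i)\|\ge c\,r_n .$$

*(ii) In $P^\star$-probability,*
$$\Pi_n\Big\{\inf_{b\in\mathbb R^k}\|F_g(\cdot-b)-F_{g^\star}\|_\infty\ge c\,r_n\Big\}\to1 .$$

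*(iii) In $P^\star$-probability, $\Pi_n\{\|W\|^{-2}\ge c\,n^{1/(2s+1)}\ell_n^{-2s}\}\to1$.*

Because of the infimum over $b$, part (i) bounds the error of (2.1) for every $u$, including the spatial median. It also covers any other additive correction. In Case C we have $r_n=1$, so the estimator is inconsistent. In that case we can say more.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold in Case C, with limits in $P^\star$-probability.*

*(i) For some $c,C>0$, the posterior probability that both $M_1$ and $\|W\|^{-2}$ lie in $[cn^{1/(2s+1)},Cn^{1/(2s+1)}]$ tends to one.*

*(ii) Let $\xi$ be a fresh draw from $G$. For every $\delta>0$ there is $t>0$ such that, for every $x$ and $u$,*
$$\Pi_n\{\|\xi(x)+Q_\varepsilon(u)-Q^\star_{Y|x}(u)\|\le t\}\le\delta+o_{P^\star}(1).$$

*(iii) Suppose that $g^\star=\phi_{\bar\sigma^2}$. There is $c>0$ such that, for every $u\ne0$,*
$$\Pi_n\big\{\|Q_\varepsilon(u)-Q_\varepsilon(-u)\|\le(1-c)\,\|Q^\star_{Y|x}(u)-Q^\star_{Y|x}(-u)\|\big\}\to1 .$$

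By part (iii), the interquantile ranges given by (1.2) are too short by a fixed factor, even in normal linear regression with $\bar\sigma>\sigma_0$. The location cancels from these ranges. Hence replacing $\xi(x)$ by its mean, or averaging it over a window, does not remove the bias.

**Remark.** For any hyperparameters, every $Q^\star$ can be moved into Case C by adding an arbitrarily small mass at a large $\sigma$.

**Remark.** The results concern (1.2) and do not contradict Theorem 1 of BG on quantiles of the full mixture. They do not cover a fixed truncation level, such as the value $N=20$ in the simulations of BG. In Cases A and B we prove lower bounds only. We do not determine whether the estimator is consistent outside Case C.

The proofs rest on three lemmas. The first is a small ball bound for Dirichlet means.

**Lemma 1.** *Let $H_1,H_2,\dots$ be i.i.d. centered, square integrable elements of a separable Hilbert space, whose covariance operator has ordered eigenvalues $O(j^{-2s})$. Let $E_1,E_2,\dots$ be i.i.d. standard exponential variables, independent of the $H_l$. There is $C$ such that, for every large integer $K$, some integer $K'\in[1,CK]$ satisfies*
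$$\mathrm P\Big\{\Big\|\sum_{l\le K'}E_lH_l\Big\|\le CK^{-s}\sum_{l\le K'}E_l\Big\}\ge e^{-CK}.$$

The proof borrows repeated partial coloring and halving from discrepancy theory (Beck, 1981; Dwivedi and Mackey, 2024). It uses signs with a positive characteristic function, as in Kahn et al. (1995). Our additional step is to bound the relative entropy of the whole thinning procedure. Nguyen (2016) gives small ball bounds for Dirichlet processes in Wasserstein distance.

From now on,
$$K=\lceil(n/\ell_n)^{1/(2s+1)}\rceil,\qquad D=\lceil K\ell_n\rceil .$$
Thus $nK^{-2s}\le D$ and $D^{2s+1}\asymp n\ell_n^{2s}$. Let $R_n$ be the density of the law of the data under $\mathbb P$ with respect to its law under $P^\star$.

**Lemma 2.** *Under the conditions of Theorem 1, there is $C_0>0$ such that $P^\star(R_n\ge e^{-C_0D})\to1$.*

For any random variable $T\ge0$, the $P^\star$-expectation of $R_n\mathrm E_nT$ is $\mathbb ET$. Lemma 2 therefore gives
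$$\mathrm E_nT=O_{P^\star}(e^{C_0D}\,\mathbb ET).\tag{3.1}$$
This transfer argument is standard; see Castillo (2008) and Kleijn (2021). We call events *negligible* if their $\mathbb P$-probability is $O(e^{-3C_0D})$. By (3.1), their posterior probability tends to zero.

Let $\bar G$ be the law of $\xi(X)-m^\star(X)$ for independent $\xi\sim G$ and $X\sim q$. For a unit vector $\theta$, define its spread by
$$\mathcal S_\theta=\iint\min\{1,\langle\theta,z-z'\rangle^2\}\,\mathrm d\bar G(z)\,\mathrm d\bar G(z').$$

**Lemma 3.** *Assume the conditions of Theorem 1, and let $\Theta$ be a finite set of unit vectors. There are negligible events $\mathcal N_n$, and events $\Omega_n$ determined by the data with $P^\star(\Omega_n)\to1$, such that on $\Omega_n\setminus\mathcal N_n$:*

*(a) $\|W\|^2\le1/K_0$, where $K_0=n/(AD^{2s})$;*

*(b) $\mathcal S_\theta\ge c\,r_n$ for all $\theta\in\Theta$;*

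*(c) $\|F_{\bar G*g}-F_{g^\star}\|_\infty\le C\sqrt{D/n}$.*

*The positive constants $A,c,C$ do not depend on $\Theta$.*

## 4 Proofs

We use the gamma process and size-biased representations of the Dirichlet process, for which see Ghosal and van der Vaart (2017, Chapters 4 and 14).

### Proof of Lemma 1

*Step 1: one round.* Let $\omega_l$ be independent and equal to $-1,0,1$ with probabilities $1/6,2/3,1/6$. Denote their joint law by $\pi$. Their characteristic function satisfies $(2+\cos x)/3\ge e^{-x^2/3}$, because $1-y\ge e^{-2y}$ on $[0,2/3]$.

Put $t=K^{2s+1}$. For finitely many vectors $a_l$, and $Z$ standard normal on their span,
$$\mathrm E_\pi e^{-t\|\sum\omega_la_l\|^2}=\mathrm E\prod_l\frac{2+\cos(\sqrt{2t}\langle Z,a_l\rangle)}3\ge\det\Big(I+2t\sum_la_l\otimes a_l\Big)^{-1/2}.$$
Let $\pi_a$ have density proportional to $e^{-t\|\sum\omega_la_l\|^2}$ with respect to $\pi$. It is invariant under $\omega\mapsto-\omega$, so each $\omega_l$ has mean zero. Taking logarithms above gives
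$$\mathrm{KL}(\pi_a,\pi)+t\,\mathrm E_{\pi_a}\Big\|\sum_l\omega_la_l\Big\|^2\le\frac12\log\det\Big(I+2t\sum_la_l\otimes a_l\Big).\tag{4.1}$$

*Step 2: thinning.* Put $U_l=E_l\cdot(1,H_l)$, which has mean $\bar U=(1,0)$. The operator $\mathcal C=\mathrm E(U_l\otimes U_l)$ has eigenvalues $O(j^{-2s})$. Comparison with an integral gives
$$\log\det(I+z\mathcal C)\le Cz^{1/(2s)},\qquad z>0 .$$

Take $B=2^{i_0}K\ge K^{2s}$, and start with weights $w_l=1/B$ for $l\le B$. For $i=i_0,\dots,1$ in turn, run a stage consisting of $4i$ rounds. In a round of stage $i$, the indices with $w_l=2^{-i}/K$ are *active*, and their weights are multiplied by $1+\omega_l$.

We consider two laws for this process, with the same law for $(U_l)$. Under $\mathbb Q_0$, the signs are drawn afresh from $\pi$. Under $\mathbb Q$, they are drawn from $\pi_a$, with $a_l=w_lU_l$ for the active indices.

Under $\mathbb Q$, each $w_l$ is a martingale given $(U_l)$. In a round of stage $i$, therefore,
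$$\mathrm E_{\mathbb Q}\sum_{l\text{ active}}a_l\otimes a_l\preceq\frac{2^{-i}}K\,\mathrm E_{\mathbb Q}\sum_{l\le B}w_l\,U_l\otimes U_l=\frac{2^{-i}}K\,\mathcal C .$$
By concavity of $\log\det$, the right side of (4.1) has expectation at most $C2^{-i/(2s)}K$. Sum over the rounds, using the chain rule for relative entropy and the orthogonality of martingale increments. The final weights satisfy
$$\mathrm{KL}(\mathbb Q,\mathbb Q_0)+t\,\mathrm E_{\mathbb Q}\Big\|\sum_l(w_l-B^{-1})U_l\Big\|^2\le CK\sum_{i\ge1}i\,2^{-i/(2s)}\le CK .$$
Also $\mathrm E\|B^{-1}\sum U_l-\bar U\|^2\le CK^{-2s}$. For a large constant $C_1$, the event
$$\mathcal A=\Big\{\Big\|\sum_lw_lU_l-\bar U\Big\|\le C_1K^{-s}\Big\}$$
thus has $\mathbb Q(\mathcal A)\ge1/2$. Since $\mathbb Q(\mathcal A)\log\{1/\mathbb Q_0(\mathcal A)\}\le\mathrm{KL}(\mathbb Q,\mathbb Q_0)+\log2$, we get $\mathbb Q_0(\mathcal A)\ge e^{-CK}$.

*Step 3: equalizing the weights.* Under $\mathbb Q_0$, the $w_l$ are i.i.d. and independent of $(U_l)$. By the maximal inequality for nonnegative martingales, a weight reaches $2^{-i}/K$ with probability at most $2^iK/B$. It then ends there with probability $(2/3)^{4i}$. Put
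$$S(w)=\sum_{l:\,w_l>0}\{1-\log_2(Kw_l)\}.$$
Then
$$\mathrm E_{\mathbb Q_0}2^{S(w)}\le\Big\{1+\frac{2K}B\sum_{i\ge0}(64/81)^i\Big\}^B\le e^{10K}.$$
By Markov's inequality, $\mathcal A\cap\{S(w)\le C_2K\}$ still has $\mathbb Q_0$-probability at least $e^{-CK}$ if $C_2$ is large. Hence some deterministic $w$ has $S(w)\le C_2K$ and $\mathbb Q_0(\mathcal A\mid w)\ge e^{-CK}$.

Let $K'\le S(w)$ be the number of its nonzero entries. Since $Kw_l\le1$, the law of $Kw_lE_l$ has density at most $1/(Kw_l)$ with respect to that of $E_l$. Therefore
$$\mathrm P\Big\{\Big\|K^{-1}\sum_{l\le K'}U_l-\bar U\Big\|\le C_1K^{-s}\Big\}\ge2^{-S(w)}e^{-CK}.$$
For large $K$, the first coordinate shows that $\sum_{l\le K'}E_l\ge K/2$ on this event. The second coordinate gives the claim. ∎

To apply Lemma 1, we construct a law on paths that carries part of the noise. Fix $v>0$ with $3v\le\underline\sigma^2$, and put $\bar v=\bar\sigma^2-2v$. In Case C, take $v$ so small that $\bar v>\sigma_0^2$. Define $\tau=\bar v+3v/4$ and
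$$g^\star_t=\int\phi_{\sigma^2-t}(\cdot-\eta)\,\mathrm dQ^\star,\qquad h(\xi)(x,y)=\big\{\phi_v\big(y-\xi(x)+m^\star(x)\big)-g_v^\star(y)\big\}e^{\|y\|^2/(4\tau)}.$$
We regard $h(\xi)$ as an element of $L^2([0,1]\times\mathbb R^k)$.

**Lemma 4.** *There is a law $\mu$ on continuous paths with the following properties.*

*(a) $\mathrm d\mu/\mathrm dG_0\in L^{1+\epsilon}(G_0)$ for some $\epsilon>0$.*

*(b) In Case C, $\mu\ge\delta G_0$ for some $\delta\in(0,1/2)$.*

*(c) Under $\mu$, $h(\xi)$ is centered and square integrable, and its covariance operator has eigenvalues $O(j^{-2s})$.*

*Proof.* Take an orthonormal basis $(\psi_j)$ of $\mathbb H$ such that the span of the first $k+1$ elements contains the constants and $m^\star-m_0$. Under $G_0$, $\xi=m_0+\sum Z_j\psi_j$ with independent standard normal $Z_j$. The series $\sum\psi_j(x)\psi_j(x)^T$ converges to $\Sigma_0+\gamma I_k$, uniformly by Dini's theorem.

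Given $\rho>0$, choose $j_0>k$ and $t>0$ such that
$$\Sigma(x)=\Sigma_0+\gamma I_k+(t^2-1)\sum_{j\le j_0}\psi_j(x)\psi_j(x)^T\prec\rho I_k\quad\text{for all }x .$$
If $\rho>\sigma_0^2$, take $j_0=k+1$ and $t>1$ close to $1$. Otherwise take $j_0$ large and $t$ small. The columns of $A(x)=(\rho I_k-\Sigma(x))^{1/2}$ lie in $\mathbb H$, because $H^s$ is stable under products and smooth maps. With $Z'\sim\mathrm N_k(0,I_k)$ independent, the process
$$\zeta_\rho=t\sum_{j\le j_0}Z_j\psi_j+\sum_{j>j_0}Z_j\psi_j+AZ'$$
has marginal law $\mathrm N_k(0,\rho I_k)$ at every $x$.

Draw $(\eta,\sigma)\sim Q^\star$ and $Z''\sim\mathrm N_k(0,I_k)$ independently, and let $\mu$ be the law of
$$\xi=m^\star+\eta+\zeta_\rho+(\sigma^2-2v-\rho)^{1/2}Z''.$$
We take $\rho=v$, with one exception. In Case C we fix $\rho_1\in(\sigma_0^2,\bar v)$ and take $\rho=\rho_1$ whenever $\sigma^2\ge2v+\rho_1$, which has positive probability. In all cases $\zeta(x)=\xi(x)-m^\star(x)$ has density $g^\star_{2v}$. Hence $h(\xi)$ is centered.

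*(a) and (b).* Fix $(\eta,\sigma)$. Let $\mathbb F$ be the span of $\psi_1,\dots,\psi_{j_0}$ and the columns of $A$. Let $P$ be the projection onto the span of $\psi_1,\dots,\psi_{j_0}$.

Under $G_0$, $\xi-m_0$ is a standard normal vector in $\mathbb F$ plus an independent remainder. Our construction leaves the remainder unchanged. It gives the vector a law $\mathrm N(b,\Xi)$ with
$$b=Pb=m^\star+\eta-m_0,\qquad\Xi\succeq I+(t^2-1)P .$$
The quantities $b$, $\Xi$ and $\Xi^{-1}$ are bounded uniformly in $(\eta,\sigma)$, which gives (a). If $t>1$, the density ratio at $z\in\mathbb F$ is at least
$$c\exp\{\|Pz\|^2/2-\|Pz-b\|^2/(2t^2)\}.$$
This is bounded away from zero, which gives (b).

*(c).* Completing the square,
$$\phi_v(y-z)e^{\|y\|^2/(4\tau)}=c\,e^{\|z\|^2/(4\bar v+v)}e^{-c'\|y-c''z\|^2}.$$
Let $a_j(z)$ be the coefficients of this function of $y$ in the Hermite basis of $L^2(\mathbb R^k)$, ordered by degree. Hermite coefficients of a Schwartz function decay faster than any power, with constants controlled by Schwartz seminorms. Hence $a_j$ and its derivatives of order at most $s$ are bounded by
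$$Cj^{-2s}\exp\{\|z\|^2/(4\bar v+v/2)\}.\tag{4.2}$$

Given $(\eta,\sigma)$, every convex combination of $\zeta(x)$ and $\zeta(x')$ is normal with mean $\eta$ and covariance at most $\bar vI_k$. At such a point, the exponential factor in (4.2) has a uniformly bounded moment of some order greater than $2$.

Given $(\eta,\sigma)$, the process $\zeta$ is also a Matérn process plus finitely many Gaussian multiples of $H^s$ functions. Its derivatives of order at most $s-1$ are therefore Gaussian, with bounded second moments and mean square increments at most $C|x-x'|$. For $u_j(x)=a_j(\zeta(x))$, the chain rule, the mean value theorem and Hölder's inequality now give
$$\mathrm Eu_j(x)^2\le Cj^{-4s},\qquad\mathrm E\big|u_j^{(s-1)}(x)-u_j^{(s-1)}(x')\big|^2\le Cj^{-4s}|x-x'| .$$

For an integer $d\ge1$, approximate $u_j$ by Taylor polynomials of degree $s-1$ on $d_j=\lfloor d/j^2\rfloor$ equal intervals, or by zero if $d_j=0$. The mean square error is at most
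$$Cj^{-4s}(1+d_j)^{1-2s}\le Cj^{-2}d^{1-2s}.$$
Sum over $j$ and note that centering does not increase the error. Thus $h(\xi)$ has mean square distance at most $Cd^{1-2s}$ from a fixed subspace of dimension at most $2sd$. The eigenvalues beyond the first $2sd$ sum to at most $Cd^{1-2s}$, and (c) follows. ∎

### Proof of Lemma 2

In Steps 1–3 we take $N=\infty$.

*Step 1: prior mass.* We find a random probability measure $\tilde G$ and an event $\mathcal E$, of prior probability at least $e^{-CD}$, on which
$$g\ge e^{-C/n}\phi_{2v},\qquad G\ge(1-1/n)\tilde G,\qquad\Big\|\int h\,\mathrm d\tilde G\Big\|\le CK^{-s}.\tag{4.3}$$
The first inequality holds if $p_1\ge1-1/n$, $\|\eta_1\|\le1/n$ and $\sigma_1^2-2v\in[1/n,2/n]$. This has probability at least $n^{-C}$, independently of $G$.

For the other two we use two facts. First, $\mathrm{DP}(aK'G_0)$ is the law of
$$\frac{\sum_{l\le K'}E_lP_l}{\sum_{l\le K'}E_l},\qquad P_l=V_l'\delta_{\xi_l'}+(1-V_l')P_l',\tag{4.4}$$
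for independent $E_l\sim\mathrm{Ga}(a,1)$, $V_l'\sim\mathrm{Be}(1,a)$, $\xi_l'\sim G_0$ and $P_l'\sim\mathrm{DP}(aG_0)$. Second, if $\int(\mathrm d\nu/\mathrm d\nu_0)^{1+\epsilon}\mathrm d\nu_0\le B^\epsilon$, then Hölder's inequality gives
$$\nu_0^{\otimes K'}(\mathcal A)\ge B^{-K'}\nu^{\otimes K'}(\mathcal A)^{1+1/\epsilon}.\tag{4.5}$$

In Cases A and B, apply Lemma 1 to $H_l=h(\xi_l')$ with $\xi_l'\sim\mu$, and put $a=M_1/K'$. In Case B, restrict $M_1$ so that $a\log n\in[1,2]$. This has prior probability at least $e^{-CD}$. In both cases $a\le C$ and $\log(1/a)\le C\ell_n$.

Use (4.5) with $\nu=\mathrm{Ga}(1,1)\otimes\mu$ and $\nu_0=\mathrm{Ga}(a,1)\otimes G_0$. The gamma factor contributes $\Gamma(a)^\epsilon\,\Gamma(1+\epsilon(1-a))$ to the integral, so for small $\epsilon$ we may take $B=C/a$. Thus $\tilde G=\sum E_l\delta_{\xi_l'}/\sum E_l$ satisfies the third inequality in (4.3) with probability at least $e^{-CD}$. Independently, all $V_l'$ exceed $1-1/n$ with probability $n^{-M_1}\ge e^{-CD}$. This gives the second inequality.

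In Case C, take $a=1$ and let $\tilde G$ be the measure in (4.4). Let $\nu$ be the law of $(V',\xi',P')$ with independent components
$$V'\sim\mathrm U(1-2\delta,1),\qquad\xi'\sim\frac{\mu-\delta G_0}{1-\delta},\qquad P'\sim\mathrm{DP}(G_0).$$
Under $\nu$, the random measure $P_l$ has mean $\mu$. So $H_l=\int h\,\mathrm dP_l$ is centered, and by Jensen's inequality its covariance is dominated by that of $h(\xi)$ under $\mu$. Lemma 1 and (4.5), with $B=C$, give the third inequality in (4.3) with probability at least $e^{-CK}$.

Restrict $M_1$ to $(K',K'+1]$, which has prior probability at least $e^{-CK}$. We can then write $G=(1-V_0)\tilde G+V_0P_0$, where $P_0$ is a Dirichlet process and $V_0\sim\mathrm{Be}(M_1-K',K')$ is independent of $\tilde G$. This beta law is stochastically smaller than the uniform law. Hence $V_0\le1/n$ with probability at least $1/n$, which completes Step 1.

*Step 2: Kullback–Leibler bounds.* Work on $\mathcal E$. Let $\tilde g_x$ be the density of $\xi(x)-m^\star(x)+\sqrt v\,Z$, for independent $\xi\sim\tilde G$ and $Z\sim\mathrm N_k(0,I_k)$. Let $\chi_x$ be the $L^2(\mathbb R^k)$ norm of $(\int h\,\mathrm d\tilde G)(x,\cdot)$, so that $\int\chi_x^2\,\mathrm dx\le CK^{-2s}$. Since $\tau<\bar\sigma^2-v$, we have $g_v^\star(y)\ge ce^{-\|y\|^2/(2\tau)}$. Hence
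$$\int(\tilde g_x-g_v^\star)^2/g_v^\star\le C\chi_x^2 .$$

The density $g_v^\star$ satisfies a Poincaré inequality. Indeed, each of its normal components $\pi$ does so with constant $\bar\sigma^2$. Each also dominates a fixed multiple of the uniform law $\pi_0$ on the unit ball. Thus
$$\int\Big(f-\int f\,\mathrm d\pi_0\Big)^2\mathrm d\pi\le C\,\mathrm{Var}_\pi f\le C\int\|\nabla f\|^2\mathrm d\pi,$$
and we integrate over the components.

A law $\pi$ on $\mathbb R^k$ with a smooth positive density and Poincaré constant $C_P$ satisfies $\mathcal W_2^2(f\pi,\pi)\le2C_P\mathrm{Var}_\pi f$ for every probability density $f$ relative to $\pi$ (Liu, 2020). Here $\mathcal W_2$ is the quadratic Wasserstein distance. Joint convexity of $\mathrm{KL}$, applied to an optimal coupling, now gives
$$\mathrm{KL}(g_v^\star*\phi_v,\ \tilde g_x*\phi_v)\le\frac{\mathcal W_2^2(g_v^\star,\tilde g_x)}{2v}\le C\chi_x^2 .$$
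Since $g_v^\star*\phi_v=g^\star$, the variable $\Lambda=\log\{g^\star(\varepsilon^\star)/(\tilde g_X*\phi_v)(\varepsilon^\star)\}$ has mean $P^\star\Lambda\le CK^{-2s}$.

We bound its second moment by truncation, as in Wong and Shen (1995). The Cauchy–Schwarz inequality gives $\int e^{\|y\|^2/(8\tau)}\tilde g_x(y)\,\mathrm dy\le C(1+\chi_x)$. Two applications of Jensen's inequality then give
$$\Lambda\le C\Big\{1+\|\varepsilon^\star\|^2+\int\|y\|^2\tilde g_X(y)\,\mathrm dy\Big\}\le C\{1+\|\varepsilon^\star\|^2+\log(1+\chi_X)\}.$$
So $P^\star e^{c\Lambda}\le C$ for small $c$. For $t\ge0$ and $z\le t$, we have $z^2\le(2+t)(e^{-z}-1+z)$. Take $t=C\log n$ and use $P^\star e^{-\Lambda}=1$ to obtain $P^\star\Lambda^2\le CK^{-2s}\log n$.

*Step 3: the marginal likelihood.* Let $\Lambda_i$ be $\Lambda$ at the $i$th observation, averaged over the prior conditioned on $\mathcal E$. By (4.3) and Jensen's inequality,
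$$\log R_n\ge-CD-\sum_i\Lambda_i .$$
The sum has mean at most $CD$ and variance at most $CD\log n=o(D^2)$. Chebyshev's inequality proves the lemma for $N=\infty$.

*Step 4: truncation.* Label vectors with $\max_iL_i<N$ contribute equally to the truncated and untruncated marginal likelihoods. It therefore suffices to show, in the untruncated model, that $\Pi_n(\max_iL_i<N)\ge1/3$ with $P^\star$-probability tending to one.

Let $B_n$ be the number of blocks in the partition generated by the labels. The Pólya urn gives $\mathbb E(2^{B_n}\mid M_1)\le2e^{M_1(1+\log n)}$. Outside a negligible event, we thus have $M_1\le CD$ and $B_n\le CD\log n$. By Step 3, (3.1) applies to the untruncated model, so these bounds have posterior probability tending to one.

Condition on $M_1$ and the partition, with block sizes $n_b$. The labels are then independent of the data. The sampled atoms have unnormalized weights $\mathrm{Ga}(n_b,1)$, independently. The remaining unnormalized weights form an independent Poisson process with intensity $M_1w^{-1}e^{-w}\mathrm dw$. The stick-breaking order is the order in which independent exponential clocks with these rates ring.

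By time $4n$, all sampled clocks have rung with probability at least $1-B_n/(1+4n)\ge3/4$. The expected number of other clocks that have rung is $M_1\log(1+4n)$. With conditional probability at least $1/2$, therefore,
$$\max_iL_i\le B_n+4M_1\log(1+4n).$$
Under the bounds above, the right side is $O(D\log n)$, which is $o(N)$ by Assumption 2. ∎

### Proof of Lemma 3

Under both $\mathbb P$ and $P^\star$, write $\varepsilon_i^\star=Y_i-m^\star(X_i)$. Fix a unit vector $\theta$. Let $\varphi\ge0$ be smooth, supported in $[1/6,5/6]$ and equal to $1$ on $[1/3,2/3]$. Divide $[0,1]$ into $d$ equal intervals $I_j$, and put
$$\varphi_j(x)=c\,d^{1/2-s}\varphi(dx-j+1).$$
For small $c$, uniformly in $d$ and $\theta$, we have $\|\sum b_j\varphi_j\theta\|_{\mathbb H}^2\le\sum b_j^2$. The covariance of $G_0$ therefore dominates that of $\sum Z_j\varphi_j\theta$. We may write
$$\xi_l=\xi_l^\circ+\sum_{j\le d}Z_{lj}\varphi_j\theta,\tag{4.6}$$
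where the $Z_{lj}$ are i.i.d. standard normal and independent of the Gaussian paths $\xi_l^\circ$.

*(a)* Take $d=D$ and put
$$T_j=\sum_{i:\,X_i\in I_j}\Big\langle\theta,\ \varepsilon_i^\star-\int y\,g^\star(y)\,\mathrm dy\Big\rangle .$$
Let $n_j$ be the number of $X_i$ in the middle third of $I_j$. Include in $\Omega_n$ the conditions $\min_jn_j\ge cn/D$ and $\sum_jT_j^2\le Cn$. Both have $P^\star$-probability tending to one. For the second, the diagonal terms obey the law of large numbers, and the off-diagonal part has mean zero and variance $O(n^2/D)$.

Under $\mathbb P$, condition on the covariates, weights, labels, errors $\varepsilon_i$ and paths $\xi_l^\circ$. The $T_j$ are then independent and normal, with variances
$$v_j\ge cD^{1-2s}\sum_ln_{jl}^2,$$
where $n_{jl}$ counts the observations in the middle third of $I_j$ with label $l$.

Given only $W$ and the covariates, the $v_j$ are independent. The sum $\sum_ln_{jl}W_l$ has mean $n_j\|W\|^2$ and variance at most $n_j\|W\|^3$. By the Chebyshev and Cauchy–Schwarz inequalities, $\sum_ln_{jl}^2\ge n_j^2\|W\|^2/4$ except with probability at most $4/(n_j\|W\|)$.

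Suppose that $\|W\|^2>AD^{2s}/n$ and $n_j\ge cn/D$. The exceptional probability is then $O(n^{-1/2})$, and otherwise $Dv_j/n\ge cA$. Hence
$$\mathbb E\{(1+2Dv_j/n)^{-1/2}\mid W,X_1,\dots,X_n\}\le CA^{-1/2}+o(1).$$
A normal variable $T$ satisfies $\mathrm Ee^{-tT^2}\le(1+2t\,\mathrm{Var}\,T)^{-1/2}$. On $\Omega_n$ we have $e^{CD}\prod_je^{-DT_j^2/n}\ge1$. Therefore
$$\mathbb P(\Omega_n\cap\{\|W\|^2>1/K_0\})\le e^{CD}\{CA^{-1/2}+o(1)\}^D.$$
The event is negligible if $A$ is large.

*(b)* We first record a bound for any measurable set $\mathcal B$ of paths. If $\|W\|^2\le1/K_0$ and $\delta>0$, then
$$\mathbb P\{G(\mathcal B)\ge2\delta\mid W\}\le\{e\,G_0(\mathcal B)/\delta\}^{\delta^2K_0}.\tag{4.7}$$
Indeed, the weights exceeding $1/(\delta K_0)$ sum to at most $\delta$. For the others, apply Chernoff's bound to the independent variables $\delta K_0W_l\mathbb 1\{\xi_l\in\mathcal B\}\in[0,1]$.

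For a path $\xi$, put
$$b_j(\xi)=\inf_{t\in\mathbb R}\int_{I_j}\min\{1,(\langle\theta,\xi(x)-m^\star(x)\rangle-t)^2\}\,q(x)\,\mathrm dx .$$
Then $\mathcal S_\theta\ge\int\sum_jb_j\,\mathrm dG$. Given $\xi^\circ$ in (4.6), $b_j$ is a function of $Z_j$ alone. The function $\varphi_j$ is zero on a third of $I_j$ and equals $cd^{1/2-s}$ on another third. For two values $z,z'$ of $Z_j$, the triangle inequality therefore gives
$$b_j(z)+b_j(z')\ge c\,d^{-1}\min\{1,(z-z')^2d^{1-2s}\}.$$
For small $c'$, the set $\{z:b_j(z)\le c'd^{-2s}\}$ thus has diameter, and hence normal probability, at most $1/(4e^2)$.

Let $\mathcal B=\{\xi:\sum_jb_j\le c'd^{1-2s}/2\}$. On $\mathcal B$, at least half of the $b_j$ are at most $c'd^{-2s}$. So
$$G_0(\mathcal B)\le2^d(4e^2)^{-d/2}=e^{-d}.$$
Apply (4.7) with $\delta=1/4$ and $d=\lceil C\ell_n^{2s}\rceil$. Since $D/K_0\asymp\ell_n^{2s}$, the event $\{\|W\|^2\le1/K_0,\ G(\mathcal B)\ge1/2\}$ is negligible for large $C$. If $G(\mathcal B)<1/2$, then $\mathcal S_\theta\ge c'd^{1-2s}/4\ge c\,r_n$. Take a union over $\Theta$.

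*(c)* The empirical distribution function $F_n$ of an i.i.d. sample from any $F$ on $\mathbb R^k$ satisfies $\mathrm P(\|F_n-F\|_\infty>t)\le C_ke^{-nt^2}$ (Kiefer, 1961). The $\varepsilon_i^\star$ are i.i.d. from $g^\star$ under $P^\star$, and from $\bar G*g$ under $\mathbb P$ given $(G,g)$. Include $\|F_n-F_{g^\star}\|_\infty\le\sqrt{D/n}$ in $\Omega_n$. The event $\|F_n-F_{\bar G*g}\|_\infty>\sqrt{3C_0D/n}$ is negligible. ∎

### Proof of Theorem 1

Part (iii) follows from Lemma 3(a). For (i) and (ii) it suffices to consider first coordinates, so all variables and laws below refer to that coordinate. Take $\theta=(1,0,\dots,0)$, and let $(G,g)$ satisfy (b) and (c) of Lemma 3.

*(ii)* Put $\kappa(t)=e^{-t^2/2}$. For a law $\nu$ with characteristic function $\hat\nu$, define
$$\mathcal K(\nu)=\iint\kappa(t-t')\,\mathrm d\nu(t)\,\mathrm d\nu(t')=\frac1{\sqrt{2\pi}}\int|\hat\nu(t)|^2\kappa(t)\,\mathrm dt .$$
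This functional is translation invariant. Integration by parts gives $|\mathcal K(\nu)-\mathcal K(\nu')|\le4\|F_\nu-F_{\nu'}\|_\infty$.

By Lemma 3(c), there is $t_0>0$ such that $|\hat g|\ge|\widehat{\bar G*g}|\ge1/2$ on $[-t_0,t_0]$ for all large $n$. Also $\int_{-t_0}^{t_0}(1-\cos tz)\,\mathrm dt\ge c\min(1,z^2)$. Hence
$$\mathcal K(g)-\mathcal K(\bar G*g)\ge c\int_{-t_0}^{t_0}\big(1-|\hat{\bar G}(t)|^2\big)\,\mathrm dt\ge c\,\mathcal S_\theta\ge c\,r_n .$$
Since $\mathcal K(\bar G*g)-\mathcal K(g^\star)=O(\sqrt{D/n})=o(r_n)$, part (ii) follows.

*(i)* Put $\zeta_i=\xi_{L_i}(X_i)-m^\star(X_i)$, $\Delta_i=\zeta_{2i-1}-\zeta_{2i}$ and $\psi(t)=\int_0^t\kappa$. Define
$$T=\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}\Delta_i\,\psi(\varepsilon^\star_{2i-1}-\varepsilon^\star_{2i}).$$
The factors involving $\psi$ are bounded functions of the data, and constants cancel from $\Delta_i$. Therefore
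$$\mathrm E_nT\le C\inf_b\frac1n\sum_i|\hat\xi_i+b-m^\star(X_i)|.\tag{4.8}$$

Under $\mathbb P$, each $\zeta_i$ given $X_i$ is normal with bounded mean and variance. So $\mathbb ET^2\le C$, and the event $\max_i|\Delta_i|>C_1\sqrt D$ is negligible for large $C_1$. Let $T'$ be $T$ with each factor $\Delta_i$ clipped to $[-C_1\sqrt D,C_1\sqrt D]$.

Given $(G,g)$, we have $\varepsilon_i^\star=\zeta_i+\varepsilon_i$ with independent summands. The function $\Psi(t)=\mathbb E\{\psi(t+\varepsilon_1-\varepsilon_2)\mid g\}$ is odd and increasing. For $|t|\le1$ we have $\kappa(t+y)\ge e^{-1}\kappa(y)^2$, so
$$\Psi'(t)\ge e^{-1}\mathcal K(g)^2\ge e^{-1}\mathcal K(\bar G*g)^2\ge c .$$
It follows that $\mathbb E(T'\mid G,g)\ge c\,\mathcal S_\theta\ge c\,r_n$. By Hoeffding's inequality, outside a negligible event $T'$ is within $CD/\sqrt n=o(r_n)$ of this conditional mean.

Thus $T\ge c\,r_n$ on $\Omega_n\setminus\mathcal N_n'$, for a negligible event $\mathcal N_n'$. By (3.1) and the Cauchy–Schwarz inequality,
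$$\mathrm E_n\{(1+|T|)\mathbb 1_{\mathcal N_n'}\}=O_{P^\star}(e^{-C_0D/2}).$$
Hence $\mathrm E_nT\ge c\,r_n/2$ with $P^\star$-probability tending to one. Part (i) follows from (4.8). ∎

### Proof of Theorem 2

In Case C, $r_n=1$ and $K_0\asymp D\asymp n^{1/(2s+1)}$.

*(i)* Lemma 3(a) bounds $\|W\|^{-2}$ below, and $\{M_1>CD\}$ is negligible for large $C$. If $j<N$ and $\|W\|^2\le1/(4j)$, then $W_1+\dots+W_j\le1/2$. The variables $-\log(1-V_l)$ are exponential with rate $M_1$, so a Poisson tail bound gives
$$\mathbb P\{\|W\|^2\le1/(4j)\mid M_1\}\le(eM_1/j)^j .$$
Taking $j$ to be a large multiple of $D$ bounds $\|W\|^{-2}$ above. Taking $j=\lfloor K_0/4\rfloor$ shows that $\{M_1\le cD,\ \|W\|^2\le1/K_0\}$ is negligible for small $c$.

*(ii)* Let $\mathcal B_j$, $j\in\mathbb Z$, be the set of paths whose first coordinate at $x$ lies in $[2jt,2jt+4t]$. Then $G_0(\mathcal B_j)\le Ct$ and $\sum_jG_0(\mathcal B_j)=2$. Given $(G,g)$, the event in (ii) has probability at most $\sup_jG(\mathcal B_j)$. If $\|W\|^2\le1/K_0$, then (4.7) gives, for large $n$,
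$$\mathbb P\Big\{\sup_jG(\mathcal B_j)>2\delta\,\Big|\,W\Big\}\le\frac{2e}\delta\Big(\frac{eCt}\delta\Big)^{\delta^2K_0-1}.$$
This is $O(e^{-3C_0D})$ for small $t$. Replace $\delta$ by $\delta/2$ to conclude.

*(iii)* Let $c$ be the constant in Lemma 3(b), and let $\Theta$ be a sufficiently fine finite net of the unit sphere. Consider any deterministic sequence $(G_n,g_n)$ satisfying (b) and (c) of Lemma 3. Then $\bar G_n*g_n\to\mathrm N_k(0,\bar\sigma^2I_k)$ weakly.

The factors of a tight sequence of convolutions are tight after opposite translations (Parthasarathy, 1967, Theorem III.2.2). Translations affect neither $\mathcal S_\theta$ nor $Q_\varepsilon(u)-Q_\varepsilon(-u)$. We may therefore pass to a subsequence along which both factors converge.

By Cramér's theorem, convolution factors of a normal law are normal, possibly degenerate. We may take the limits to be centered, with covariances satisfying $\Sigma_G+\Sigma_g=\bar\sigma^2I_k$. By Lemma 3(b), $2\theta^T\Sigma_G\theta\ge c$ on $\Theta$, and hence $\Sigma_G\succeq(c/4)I_k$. Thus $\Sigma_g\preceq\tilde\sigma^2I_k$, for a constant $\tilde\sigma\in(0,\bar\sigma)$ that depends on neither the sequence nor $u$.

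The criteria in (1.1) for $g_n$ are convex, and converge pointwise to the coercive criterion of $Y\sim\mathrm N_k(0,\Sigma_g)$. Their minimizers are therefore bounded, and every limit point minimizes the latter criterion.

Write $\|z\|=\int|\langle z,\theta\rangle|\,\mathrm d\varpi(\theta)$, where $\varpi$ is a rotation invariant measure on the unit sphere. For a scalar standard normal $Z$, the function
$$\mathcal R(t)=\int|\theta_1|\,\mathrm P(|Z|<t|\theta_1|)\,\mathrm d\varpi(\theta)$$
increases strictly and continuously from $0$ to $1$. If $ta$ is a minimizer with $t>0$ and $\|a\|=1$, then differentiation in $t$ gives
$$\|u\|\ge\langle u,a\rangle=\int|\langle a,\theta\rangle|\,\mathrm P\{|\langle Y,\theta\rangle|<t|\langle a,\theta\rangle|\}\,\mathrm d\varpi(\theta)\ge\mathcal R(t/\tilde\sigma).$$
Every limit point thus has norm at most $\tilde\sigma\,\mathcal R^{-1}(\|u\|)$, and the same holds for $-u$.

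By rotation invariance and the same computation, $Q_{\varepsilon^\star}(u)=\bar\sigma\,\mathcal R^{-1}(\|u\|)\,u/\|u\|$. Along every such sequence, the ratio of the two interquantile ranges therefore has upper limit at most $\tilde\sigma/\bar\sigma<1$. Conditions (b) and (c) of Lemma 3 have posterior probability tending to one, which proves (iii). ∎
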